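# A Two-Thirds Law for the Last Iterate of a Viscosity Algorithm for Optimization over Fixed Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a viscosity iterative algorithm which minimizes a strongly convex function over the fixed point set of a nonexpansive mapping $T$ in a Hilbert space. The control sequences are fixed in advance, and the gradient at the solution is nonzero. Suppose that the controls give $\|x_n-Tx_n\|=O(n^{-a})$, with $2/3<a\le 1$, on even one problem. We prove that the worst-case excess of the objective at $x_n$ over the optimal value is then at least a positive multiple of $n^{2a-2}$ for infinitely many $n$. For $a<1$ we find the best constant, and show that for power controls a single mapping of the plane attains it. Consequently, $2/3$ is the best exponent that the residual and the objective excess can share. The same exponents hold for proximal mappings. For steps of order $1/n$ the excess obeys no rate at all.

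*2020 Mathematics Subject Classification.* Primary: 47J26; Secondary: 47H09, 90C25.

*Keywords.* Viscosity approximation, nonexpansive mapping, last iterate, lower bound, bilevel optimization.

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $T:H\to H$ is a nonexpansive mapping whose fixed point set $F(T)$ is nonempty. Let $A$ be a self-adjoint linear operator with

$$\eta\|x\|^2\le\langle Ax,x\rangle\le \ell\|x\|^2,\quad\text{for all }x\in H.$$

Let $f:H\to H$ be a $\lambda$-contraction, let $\gamma>0$, and let $g$ satisfy $\nabla g=\gamma f$. We assume that $\mu:=\eta-\gamma\lambda>0$. The objective of the problem

$$\min_{x\in F(T)}\Phi(x),\qquad \Phi(x)=\tfrac12\langle Ax,x\rangle-g(x),\tag{1}$$

is then $\mu$-strongly convex, so (1) has a unique solution $\bar x$.

In 2006, Marino and Xu [7], extending the methods of Halpern [4] and Moudafi [9], approximated $\bar x$ by

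$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n .$$

In 2017, Sahebi and Ebrahimi [12, Theorem 4.1] applied their results on equilibrium problems and semigroups to the algorithm

$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)Tx_n.\tag{2}$$

Their theorem asserts that $x_n\to\bar x$ when $F(T)$ is compact, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. It gives no rate. A quantitative version should bound both the *residual* and the *objective excess*,

$$\|x_n-Tx_n\|\qquad\text{and}\qquad \Delta_n=\Phi(x_n)-\Phi(\bar x).$$

Since $x_n$ need not be feasible, $\Delta_n$ can be negative. For the iterates tabulated in [12, Example 5.2], it is negative from the third one onwards.

Also in 2017, Sabach and Shtern [11] obtained the residual rate $O(1/n)$ for $A=I$, $\beta_n=0$ and $\alpha_n$ of order $1/n$, without a rate for $\Delta_n$. In 2021, Lieder [6] found the sharp residual bound for Halpern's iteration with harmonic steps. For related methods, Merchav and Sabach [8] bounded the objective at the best iterate of a block, and Samadi and Yousefian [13] bounded it at a weighted average. Rates for the distance to $\bar x$ are available under error bounds on $T$; see, for example, [1].

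We determine how small the residual and the excess can be at the iterate $x_n$ itself, without an error bound. For $\alpha_n=cn^{-a}$ with $0<a<1$, $\beta_n=\beta$ and $G=\|\nabla\Phi(\bar x)\|>0$, we prove that

$$\|x_n-Tx_n\|\sim\frac{G\alpha_n}{1-\beta},\qquad 
\Delta_n\le(1+o(1))\frac{a^2G^2}{2\mu^3n^2\alpha_n^2}-(1-o(1))\frac{G^2\alpha_n}{2(1-\beta)} .$$

The two terms balance at $a=2/3$. Our main result is that no control sequences allowed in [12], however irregular, improve this trade-off, even in its constants. To our knowledge, neither the trade-off nor the lower bound has appeared before.

The upper bound refines the usual estimate of $\|x_{n+1}-x_n\|$ from [11, 14, 15]. In the lower bound, a mapping is prescribed along an orbit and then extended, a device familiar from performance estimation [6, 10].

## 2. Preliminaries

The controls $\{\alpha_n\}\subset(0,1]$ and $\{\beta_n\}\subset[0,1)$ are always assumed to satisfy

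(C1) $\lim\alpha_n=0$ and $\sum\alpha_n=\infty$;

(C2) $\limsup\beta_n<1$.

We write $\beta=\liminf\beta_n$ and $\theta_n=1-\beta_n-\eta\alpha_n$. Fix $n_0$ and $\theta>0$ such that

$$\theta_n\ge\theta,\qquad \ell\alpha_n\le1-\beta_n,\qquad \mu\alpha_n\le\tfrac12,\qquad\text{for all }n\ge n_0 .$$

Fix $\eta,\ell,\gamma,\lambda$, together with numbers $G>0$ and $D\ge G/\mu$. Let $\mathcal P$ be the class of all problems (1), each with a starting point $x_1$, such that

$$\|\nabla\Phi(\bar x)\|=G,\qquad\|x_1-\bar x\|\le D .$$

The worst-case excess is $E_n=\sup_{\mathcal P}\Delta_n$. For $0<a<1$ and $R>0$, put $\nu=\min\{a,2-2a\}$ and

$$\Lambda_a(R)=\begin{cases}-\dfrac{GR}{2},&a<\frac23,\\[2mm]
\dfrac{a^2G^4}{2\mu^3(1-\beta)^2R^2}-\dfrac{GR}{2},&a=\frac23,\\[3mm]
\dfrac{a^2G^4}{2\mu^3(1-\beta)^2R^2},&a>\frac23 .\end{cases}\tag{3}$$

**Lemma 2.1.** ([15]) *Let $w_n\ge0$ satisfy $w_{n+1}\le(1-c_n)w_n+c_n\varepsilon_n$, where $c_n\in(0,1)$, $c_n\to0$, $\sum c_n=\infty$ and $\limsup\varepsilon_n\le0$. Then $w_n\to0$.*

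**Lemma 2.2.** (cf. [3]) *Let $0<a<1$, $c>0$ and $K,t\in\mathbb R$. If*

$$w_{n+1}=(1-cn^{-a})w_n+(K+o(1))n^{-a-t},$$

*then $n^tw_n\to K/c$.*

*Proof.* Since $(1+1/n)^t=1+o(n^{-a})$, the numbers $\tilde w_n=n^tw_n-K/c$ satisfy $\tilde w_{n+1}=(1-c_n)\tilde w_n+o(c_n)$ with $c_n\sim cn^{-a}$. Apply Lemma 2.1 to $|\tilde w_n|$. □

**Lemma 2.3.** ([5]) *Every nonexpansive mapping from a subset of $\mathbb R^2$ into $\mathbb R^2$ has a nonexpansive extension to $\mathbb R^2$.*

For the sequence (2), set

$$e_n=x_n-\bar x,\quad r_n=x_n-Tx_n,\quad d_n=x_{n+1}-x_n,\quad q_n=ATx_n-\gamma f(x_n).$$

Then (2) reads

$$d_n=-(1-\beta_n)r_n-\alpha_nq_n.\tag{4}$$

Let $Q_n$ denote the mapping on the right side of (2), so that $x_{n+1}=Q_nx_n$. The first two parts of the next lemma are standard.

**Lemma 2.4.** *The following hold.*

(i) *$Q_n$ is $(1-\mu\alpha_n)$-Lipschitz for $n\ge n_0$, and $e_n,r_n,d_n,q_n$ are bounded uniformly in $n$ and over $\mathcal P$.*

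(ii) *If $r_n\to0$, then $x_n\to\bar x$ and $q_n\to\nabla\Phi(\bar x)$.*

(iii) *With $z_n=Ar_n-d_n/\alpha_n$,*

$$\Delta_n\le\langle z_n,e_n\rangle-\frac\mu2\|e_n\|^2-\frac{1-\beta_n}{2\alpha_n}\|r_n\|^2\le\frac{\|z_n\|^2}{2\mu}-\frac{1-\beta_n}{2\alpha_n}\|r_n\|^2.\tag{5}$$

*Proof.* (**i**): For $n\ge n_0$ we have $\|(1-\beta_n)I-\alpha_nA\|\le\theta_n$, which gives the Lipschitz constant. Since $Q_n\bar x=\bar x-\alpha_n\nabla\Phi(\bar x)$,

$$\|e_{n+1}\|\le(1-\mu\alpha_n)\|e_n\|+\alpha_nG .$$

Each of the finitely many earlier mappings $Q_n$ is $(1+2\ell)$-Lipschitz. Hence $e_n$ is uniformly bounded. The other bounds follow because $I-T$ is $2$-Lipschitz and $AT-\gamma f$ is $2\ell$-Lipschitz.

(**ii**): By the demiclosedness principle [2], all weak cluster points of $\{x_n\}$ lie in $F(T)$. Optimality of $\bar x$ therefore gives $\liminf\langle\nabla\Phi(\bar x),e_n\rangle\ge0$. Now apply Lemma 2.1 to

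$$\|e_{n+1}\|^2\le(1-\mu\alpha_n)\|e_n\|^2-2\alpha_n\langle\nabla\Phi(\bar x),e_{n+1}\rangle .$$

(**iii**): Strong convexity gives $\Delta_n\le\langle\nabla\Phi(x_n),e_n\rangle-\frac\mu2\|e_n\|^2$. By (4),

$$\nabla\Phi(x_n)=q_n+Ar_n=z_n-\frac{1-\beta_n}{\alpha_n}r_n .$$

Moreover, $\|e_n-r_n\|=\|Tx_n-\bar x\|\le\|e_n\|$, that is, $\langle r_n,e_n\rangle\ge\frac12\|r_n\|^2$. This proves the first inequality. The second follows by completing the square. □

## 3. Sharp Bounds for the Viscosity Iterative Algorithm

We first analyze power controls. We then show that no other controls do better.

**Theorem 3.1.** *Let*

- *$0<a<1$, $R>0$, $0\le\beta<1$ and $c=(1-\beta)R/G$,*
- *$\alpha_n=cn^{-a}$ and $\beta_n=\beta$ for all large $n$.*

*Then*

(i) *$\|r_n\|=O(n^{-a})$ uniformly over $\mathcal P$, and $n^a\|r_n\|\to R$ for each problem in $\mathcal P$,*

(ii) $\limsup n^\nu E_n\le\Lambda_a(R)$.

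*Proof.* All symbols $O$ and $o$ in this proof are uniform over $\mathcal P$. For large $n$,

$$d_{n+1}=Q_nx_{n+1}-Q_nx_n+(\alpha_n-\alpha_{n+1})q_{n+1},$$

and $0\le\alpha_n-\alpha_{n+1}\le a\alpha_n/n$. Thus

$$\|d_{n+1}\|\le(1-\mu\alpha_n)\|d_n\|+\frac{a\alpha_n}{n}\|q_{n+1}\|.\tag{6}$$

Comparison with the recursion in Lemma 2.2 gives $\|d_n\|=O(1/n)$. Hence $\|q_{n+1}-q_n\|=O(1/n)$.

Put $w_n=\|d_n\|-\frac{a}{\mu n}\|q_n\|$. By (6), $w_{n+1}\le(1-\mu\alpha_n)w_n+O(n^{-2})$. A second comparison gives $w_n\le O(n^{a-2})$. Using also (4), we obtain

$$\|d_n\|\le\frac{a\|q_n\|+o(1)}{\mu n},\qquad\|r_n\|=\frac{\alpha_n}{1-\beta}\big(\|q_n\|+o(1)\big).\tag{7}$$

(**i**): This follows from (7) and Lemma 2.4(i),(ii).

(**ii**): At a given index $n$, it suffices to consider problems with $\Delta_n\ge-n^{-a/2}$, because $-n^{\nu-a/2}\le\Lambda_a(R)$ for large $n$. By (7), $z_n=o(1)$. For these problems, the first inequality in (5) then forces $e_n=o(1)$, and so $\|q_n\|=G+o(1)$. Therefore

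$$\|z_n\|\le\Big(\frac{aG}{\mu c}+o(1)\Big)n^{a-1}+O(n^{-a}).$$

The second inequality in (5) now gives

$$\Delta_n\le\Big(\frac{a^2G^2}{2\mu^3c^2}+o(1)\Big)n^{2a-2}-\Big(\frac{cG^2}{2(1-\beta)}-o(1)\Big)n^{-a}.$$

Substituting the value of $c$ proves (ii). □

From now on the controls are arbitrary, subject to (C1) and (C2). Our lower bounds use *model problems*, in which $A=\eta I$, $f=\lambda I$ and $\Phi(x)=\frac\mu2\|x\|^2$. For these, (2) becomes

$$x_{k+1}=(1-\mu\alpha_k-\theta_k)x_k+\theta_kTx_k,\tag{8}$$

where $1-\mu\alpha_k-\theta_k=\beta_k+\gamma\lambda\alpha_k\ge0$.

Suppose that $x_1=0\notin F(T)$ and $p\in F(T)$. Replacing $T$ by $x\mapsto sT(x/s)$ multiplies the orbit and $F(T)$ by $s$. Choose $s$ so that $\|\bar x\|=G/\mu$. The rescaled problem belongs to $\mathcal P$, and its excess is at least

$$\frac{G^2}{2\mu}\Big(\frac{\|x_n\|^2}{\|p\|^2}-1\Big).\tag{9}$$

Define

$$m_1=0,\qquad m_{k+1}=(1-\mu\alpha_k)m_k+\theta_k .$$

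This is the orbit (8) of the unit translation of the real line. We have $m_k>0$ for large $k$, and $m_k\le\sum_{j<k}\theta_j+O(1)\le k+O(1)$. For $v>0$, call an index $N$ *$v$-steep* if $m_N>0$ and

$$m_N-m_k\ge v\sum_{j=k}^{N-1}\theta_j,\quad\text{for all }1\le k\le N.\tag{10}$$

The next lemma shows that a small residual forces steep indices.

**Lemma 3.2.** *Let $0<a\le1$ and $R>0$. Suppose that*

$$\limsup_{n\to\infty} n^a\|r_n\|\le R\quad\text{for at least one problem in }\mathcal P.\tag{11}$$

(i) *If $a<1$, there are infinitely many indices $N$, each $v_N$-steep, along which*

$$v_N\sim\frac{aG}{\mu R(1-\beta)}N^{a-1},\qquad m_N\ge(1-o(1))\frac{G}{\mu R}N^a .$$

(ii) *If $a=1$, there are $v_0>0$ and infinitely many $N$ with $m_N\ge v_0N$ which are $v$-steep for all $v\in(0,v_0]$. This also holds if (11) is replaced by $\alpha_n=O(1/n)$.*

*Proof.* Put $S_n=\sum_{k<n}\theta_kk^{-a}$, so that $S_n\to\infty$. For the problem in (11), Lemma 2.4 gives $q_n\to\nabla\Phi(\bar x)$. Take the inner product of (4) with $\nabla\Phi(\bar x)$ and sum. The partial sums of $d_k$ are bounded and $1-\beta_k\sim\theta_k$, so

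$$\sum_{k<n}\alpha_k\le\Big(\frac RG+o(1)\Big)S_n.\tag{12}$$

If $\alpha_n=O(1/n)$, then (12) holds directly, with $a=1$ and a large $R$.

Suppose that $m_k\le\Theta k^a$ for all large $k$, where $\Theta>0$. For large $k$,

$$\log\frac{m_{k+1}}{m_k}=\log(1-\mu\alpha_k)-\log\Big(1-\frac{\theta_k}{m_{k+1}}\Big)\ge\log(1-\mu\alpha_k)+\frac{\theta_k}{\Theta(k+1)^a}.$$

Summing and using (12), we get

$$\log n+O(1)\ge\log m_n\ge\Big(\frac1\Theta-\frac{\mu R}{G}-o(1)\Big)S_n .$$

If $a<1$, then $S_n/\log n\to\infty$, and so $\Theta\ge G/(\mu R)$. If $a=1$, then $1/\Theta\le\mu R/G+1/\theta$. Thus $L:=\limsup m_n/n^a$ is positive, and $L\ge G/(\mu R)$ when $a<1$.

Now take $0<\Theta<L$. The sequence $m_n-\Theta n^a$ is unbounded above. Hence there are infinitely many $N$ at which it is positive and exceeds all its earlier values. At such an index $m_N\ge\Theta N^a$, and concavity gives

$$m_N-m_k\ge\Theta(N^a-k^a)\ge\Theta aN^{a-1}(N-k),\quad\text{for all }k\le N.$$

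Since $\theta_j\le1$, this proves (ii) with $v_0=\Theta$.

For (i), let $\varepsilon>0$. Since $\limsup\theta_j=1-\beta$, we have $\sum_{j=k}^{N-1}\theta_j\le(1-\beta+\varepsilon)(N-k)$ for all $k\le N$ once $N$ is large. Thus $N$ is $v$-steep with $v=\Theta aN^{a-1}/(1-\beta+\varepsilon)$. Let $\Theta\uparrow G/(\mu R)$ and $\varepsilon\downarrow0$ along a diagonal sequence. □

We come to the main construction. The orbit first moves away from the origin along a straight line. Shortly before a steep index, a fold of the plane deflects it. This tilts the displacement $Tx_k-x_k$ and leaves room for a fixed point closer to the origin.

**Lemma 3.3.** *Let $N$ be $v$-steep, with $v+1/m_N$ sufficiently small. Then there are a nonexpansive $T:\mathbb R^2\to\mathbb R^2$ with $F(T)$ compact and $0\notin F(T)$, a point $p\in F(T)$, and an index $n=(1-o(1))N$, such that the orbit (8) from $x_1=0$ satisfies*

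$$\frac{\|x_n\|^2}{\|p\|^2}-1\ge(1-o(1))v^2-\frac{1+o(1)}{m_N}.\tag{13}$$

*Here $o(1)$ refers to $v+1/m_N\to0$, with the controls fixed.*

*Proof.* Set

$$\rho=\sqrt{v+1/m_N},\qquad\kappa=\rho v,\qquad b=\frac{1+\pi\kappa/2}{m_N},\qquad\omega=\frac b\rho .$$

Then $\rho$, $v/\rho$ and $\omega$ tend to zero, and $N\to\infty$. We may assume that $\omega\le1/2$.

**Step 1: the fold.** Write points of the plane as $x=(\xi,1+y)$, and put $u=(0,1)$. Define

$$\sigma=\frac{(\xi+\omega y/2)^+}{1+\omega^2/4},\qquad T_0x=(2\sigma-\xi,\ 1+y+b-\omega\sigma).\tag{14}$$

Let $P$ be the projection onto the half-plane $\{\xi+\omega y/2\le0\}$. Then $T_0$ is $2P-I$ followed by the isometry $(\xi,1+y)\mapsto(-\xi,1+y+b)$. Hence $T_0$ is nonexpansive. Also,

$$0\le\sigma\le\xi^++\tfrac12\omega y^+,\qquad|2\sigma-\xi|\le|\xi|+\omega y^+ .$$

**Step 2: the orbit.** Let $x_k=(\xi_k,1+y_k)$ be the orbit (8) of $T_0$ from the origin, and let $\sigma_k$ be the corresponding values of $\sigma$. Put

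$$X_k=|\xi_k|,\qquad Z_k=bm_k-1-y_k,\qquad h_k=\omega\theta_k,\qquad s_k=\frac\pi2-\sum_{j=k}^{N-1}h_j .$$

Then $Z_1=0$ and $Z_{k+1}=(1-\mu\alpha_k)Z_k+h_k\sigma_k$. Since $bv=\kappa\omega$, condition (10) gives

$$y_k\le\kappa s_k-Z_k\quad\text{for }k\le N,\qquad\text{with equality for }k=N.\tag{15}$$

Let $K$ be the first index with $s_K>0$. By (14), (15) and induction, $\xi_k=Z_k=0$ for $k\le K$, while $y_k\le0$ and $\sigma_k=0$ for $k<K$. Furthermore,

$$\theta(N-K)-O(1)\le\sum_{j=K}^{N-1}\theta_j<\frac{\pi}{2\omega}\le2\rho m_N=o(N).$$

Thus $K=(1-o(1))N>n_0$ and $0<s_K\le\omega$. For $K\le k<N$, Step 1 and (8) yield

$$X_{k+1}\le X_k+h_ky_k^+,\qquad0\le Z_{k+1}\le Z_k+h_k\big(X_k+\tfrac12\omega y_k^+\big).\tag{16}$$

By (15), $y_k^+\le\kappa s_k$ for $K\le k\le N$. Bounding left Riemann sums by integrals, we obtain on this range

$$X_k\le\frac{\kappa s_k^2}{2}\le2\kappa,\qquad\sigma_k\le2\kappa,\qquad Z_k\le\kappa\Big(\frac{s_k^3}{6}+\frac{\omega s_k^2}{4}\Big)\le\kappa s_k.\tag{17}$$

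Consequently, (15) gives the better bound $y_k^+\le\kappa s_k-Z_k$.

Consider $W_k=Z_k\sin s_k+X_k\cos s_k$ for $K\le k\le N$. Both trigonometric factors are nonnegative, and $s_{k+1}-s_k=h_k\le\omega$. By (16), (17) and Taylor's formula,

$$\begin{aligned}W_{k+1}&\le\big(Z_k+h_kX_k+h_k\kappa\omega\big)\sin s_{k+1}+\big(X_k+h_k(\kappa s_k-Z_k)\big)\cos s_{k+1}\\&=W_k+\kappa h_ks_k\cos s_k+O(\kappa\omega h_k).\end{aligned}$$

We have $W_K=0$, $W_N=Z_N$ and $\int_0^{\pi/2}s\cos s\,ds=\frac\pi2-1$. Summation gives $Z_N\le\kappa(\frac\pi2-1+O(\omega))$. By the equality in (15), $y_N\ge(1-O(\omega))\kappa$.

Choose $n\le N$ at which $y_k$ is largest, and put $Y=y_n$. Then

$$K\le n\le N,\qquad(1-o(1))\kappa\le Y\le2\kappa .$$

**Step 3: the fixed point.** Define

$$t=Y\,\frac{\rho-v}{\rho-3\kappa}>0,\qquad p=\Big(v,\ 1+t+\frac b2\Big).$$

Let $x\in\{u,x_1,\dots,x_N\}$. Then $y\le Y$ and $\sigma\le2\kappa$. Put $\tilde y=y-\omega\sigma/2\le Y$. By (14), $2(\sigma-\xi)=\omega\tilde y$ if $\sigma>0$, and $2(\sigma-\xi)\ge\omega\tilde y$ if $\sigma=0$. In both cases,

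$$\begin{aligned}\tfrac12\big(\|x-p\|^2-\|T_0x-p\|^2\big)&=2(\sigma-\xi)(v-\sigma)+(b-\omega\sigma)(t-\tilde y)\\&\ge\omega\big[(\rho-\sigma)t-(\rho-v)\tilde y\big]\\&\ge\omega\kappa t>0.\end{aligned}\tag{18}$$

Therefore the mapping which agrees with $T_0$ on $\{u,x_1,\dots,x_N\}$ and fixes $p$ is nonexpansive. Extend it by Lemma 2.3, and compose the extension with the projection onto a disc containing all the prescribed values. The resulting mapping $T$ has the same orbit up to time $N$. Its fixed point set is compact and contains $p$, and $T0=(0,b)\ne0$.

**Step 4: the excess.** We have

$$Y-t=Y\,\frac v\rho\cdot\frac{1-3\rho}{1-3v}\ge(1-o(1))v^2 .$$

It follows that

$$\begin{aligned}\|x_n\|^2-\|p\|^2&\ge(1+Y)^2-(1+t+b/2)^2-v^2\\&=(2+o(1))(Y-t-b/2)-v^2\\&\ge(1-o(1))v^2-(1+o(1))b .\end{aligned}$$

Since $p\to u$ and $b\sim1/m_N$, this proves (13). □

**Theorem 3.4.** *Let*

- *$\{\alpha_n\}$ and $\{\beta_n\}$ be any controls satisfying (C1) and (C2),*
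- *$0<a\le1$ and $R>0$.*

*Suppose that $\limsup n^a\|x_n-Tx_n\|\le R$ for at least one problem in $\mathcal P$. Then*

(i) *$\limsup n^\nu E_n\ge\Lambda_a(R)$ if $a<1$,*

(ii) *$\limsup E_n>0$ if $a=1$.*

*Both conclusions remain true if the supremum defining $E_n$ is restricted to model problems in $\mathbb R^2$ with compact $F(T)$.*

*Proof.* (**i**): Apply Lemma 3.3 at the indices of Lemma 3.2(i). By (9), there are indices $n\sim N$ with

$$E_n\ge(1-o(1))\frac{a^2G^4}{2\mu^3(1-\beta)^2R^2}N^{2a-2}-(1+o(1))\frac{GR}{2}N^{-a}.$$

Multiply by $n^\nu$ and pass to the limit.

(**ii**): Use the indices of Lemma 3.2(ii), with a fixed, sufficiently small $v$. For large $N$, the right side of (13) is at least $v^2/2$. Now apply (9). □

By Theorem 3.1, power controls give equality in (i). The mapping used in Theorem 3.4 depends on the index. For power controls, one mapping suffices.

**Theorem 3.5.** *Let the controls be as in Theorem 3.1. Then there is a model problem in $\mathbb R^2$, with $F(T)$ compact and $\|\nabla\Phi(\bar x)\|=G$, such that for every starting point*

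$$\lim_{n\to\infty}n^a\|x_n-Tx_n\|=R,\qquad\limsup_{n\to\infty}n^\nu\Delta_n=\Lambda_a(R).$$

*Proof.* Theorem 3.1 shows that (11) holds. Perform the construction of Lemma 3.3 at the indices $N_j$ of Lemma 3.2(i). Denote the mappings (14) by $T_j$, their orbits by $x_k^j$, and the resulting indices and points by $n_j$ and $p_j$. Then

$$\liminf_{j\to\infty}\,n_j^\nu\,\frac{G^2}{2\mu}\Big(\frac{\|x^j_{n_j}\|^2}{\|p_j\|^2}-1\Big)\ge\Lambda_a(R).\tag{19}$$

Let $L_j$ be the composition of a rotation and a dilation about the origin which takes $p_j$ to $u$. Then $L_j\to I$. Put

$$I_j=\{k:n_j-n_j^{(1+a)/2}\le k\le n_j\},\qquad\Omega_j=L_j\big(\{u\}\cup\{x_k^j:k\in I_j\}\big),\qquad U_j=L_jT_jL_j^{-1}.$$

By Lemma 2.2, $m_k/k^a$ has a positive limit. Hence $m_k/m_{N_j}\to1$ uniformly for $k\in I_j$. In view of (14), (17) and $y_k=bm_k-1-Z_k$, the finite sets $\Omega_j$ and $U_j\Omega_j$ shrink to $u$. By (18),

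$$\varepsilon_j:=\min_{x\in\Omega_j}\big(\|x-u\|-\|U_jx-u\|\big)>0 .$$

Pass to a subsequence such that $\Omega_i$ and $U_i\Omega_i$ lie within $\varepsilon_j/3$ of $u$ whenever $i>j$. For $x\in\Omega_j$ and $x'\in\Omega_i$ we then have

$$\|U_jx-U_ix'\|\le\|x-u\|-\tfrac23\varepsilon_j<\|x-x'\| .$$

Thus $Tu=u$ and $T|_{\Omega_j}=U_j$ define a nonexpansive mapping. Extend it to the plane, and compose with the projection onto a large disc as before.

Since $T_ju=(1+b_j)u$ with $b_j>0$, every $z\in F(T)$ satisfies $\|(1+b_j)L_ju-z\|\le\|L_ju-z\|$. This gives $\langle L_ju,z\rangle\ge\|L_ju\|^2$, and in the limit $\langle u,z\rangle\ge1$. So $u$ is the solution of the model problem for $T$.

Let $\{x_k\}$ be any orbit (8) of $T$. It is bounded by Lemma 2.4. On $I_j$, the points $L_jx_k^j$ obey the same recursion. The contraction property of $Q_k$ therefore gives

$$\|x_{n_j}-L_jx^j_{n_j}\|\le O(1)\prod_{k\in I_j,\,k<n_j}(1-\mu\alpha_k)=O\big(\exp(-\mu c\,n_j^{(1-a)/2})\big)=o(1/n_j).$$

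Note that $\|L_jx^j_{n_j}\|=\|x^j_{n_j}\|/\|p_j\|$. After rescaling by $G/\mu$, (19) yields $\limsup n^\nu\Delta_n\ge\Lambda_a(R)$. The reverse inequality and the limit of the residual follow from Theorem 3.1, applied with $D$ large enough. □

The function $\Lambda_{2/3}$ is strictly decreasing, tends to $+\infty$ at zero, and vanishes at

$$R^*=\frac G\mu\Big(\frac{2}{3(1-\beta)}\Big)^{2/3}.$$

Theorems 3.1 and 3.4 therefore give the following.

**Corollary 3.6.** *Let the controls satisfy (C1) and (C2).*

(i) *If $E_n\le O(n^{-2/3})$, then no problem in $\mathcal P$ has $\|x_n-Tx_n\|=o(n^{-2/3})$.*

(ii) *If $E_n\le0$ for all large $n$, then every problem in $\mathcal P$ has $\limsup n^{2/3}\|x_n-Tx_n\|\ge R^*$.*

(iii) *For every $R>R^*$, the controls of Theorem 3.1 with $a=2/3$ give $E_n<0$ for all large $n$, and $n^{2/3}\|x_n-Tx_n\|\to R$ on every problem in $\mathcal P$.*

## 4. An Application in Bilevel Optimization

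In this section $T$ is the proximal mapping of a proper lower semicontinuous convex function $\Psi$:

$$Tx=\operatorname*{argmin}_{z}\Big\{\Psi(z)+\tfrac12\|z-x\|^2\Big\}.$$

Problem (1) then asks to minimize $\Phi$ over the minimizers of $\Psi$. Such a mapping is also a unit gradient step for the Moreau envelope of $\Psi$, which is convex and has a $1$-Lipschitz gradient [2]. With $A=I$, $\gamma=1$ and $\beta_n=0$, algorithm (2) is thus an instance of the method of Sabach and Shtern [11], whose steps satisfy $\alpha_n=O(1/n)$.

Let $E_n^{\rm prox}$ be the supremum of $\Delta_n$ over those model problems in $\mathcal P$ for which $T$ is a proximal mapping of $\mathbb R^2$. This restriction does not improve the exponents.

**Theorem 4.1.** *Let the controls satisfy (C1) and (C2).*

(i) *If $2/3<a\le1$ and $\|r_n\|=O(n^{-a})$ for some problem in $\mathcal P$, then $\limsup n^{2-2a}E_n^{\rm prox}>0$.*

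(ii) *If $\|r_n\|=o(n^{-2/3})$ for some problem in $\mathcal P$, then $\limsup n^{2/3}E_n^{\rm prox}=\infty$.*

(iii) *If $\alpha_n=O(1/n)$, then $\limsup E_n^{\rm prox}>0$. Moreover, for every positive sequence $\varepsilon_n\to0$ there is a model problem in a separable Hilbert space, with $T$ proximal and $x_1=0$, such that $\Delta_n\ge\varepsilon_n$ for infinitely many $n$.*

*Proof.* We first prove a substitute for Lemma 3.3. Let $N$ be $v$-steep, and let $o(1)$ again refer to $v+1/m_N\to0$. Put

$$\kappa=\frac v4,\qquad b=\frac{1+\kappa/2}{m_N},\qquad\omega=4b,\qquad s_k=\frac12-\omega\sum_{j=k}^{N-1}\theta_j .$$

For $x=(\xi,1+y)$, define $\Psi_0(x)=-by+\frac\omega2\big((y-\xi-b)^+\big)^2$. Its proximal mapping is

$$T_0x=x+(\omega w,\ b-\omega w),\qquad w=\frac{(y-\xi)^+}{1+2\omega}.$$

By (10), the orbit (8) of $T_0$ from the origin satisfies, for $k\le N$,

$$\xi_{k+1}=(1-\mu\alpha_k)\xi_k+\omega\theta_kw_k,\qquad y_k=bm_k-1-\xi_k\le\kappa s_k-\xi_k,$$

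with equality at $k=N$.

Let $K$ be the first index with $s_K>0$. Then

$$\sum_{j=K}^{N-1}\theta_j\le\frac{m_N}{8}\le\frac18\sum_{j<N}\theta_j+O(1),$$

so $K\ge\theta N/2>n_0$ for large $N$. By induction, $\xi_k=0$ for $k\le K$, while $y_k\le0$ and $w_k=0$ for $k<K$. For $K\le k\le N$ we get

$$0\le w_k\le\kappa s_k\le\frac\kappa2,\qquad0\le\xi_k\le\frac{\kappa s_k^2}{2}\le\frac\kappa8 .$$

In particular, $y_N\ge3\kappa/8$.

Choose $n\le N$ at which $\Psi_0(T_0x_k)$ is smallest. Uniformly for $k\le N$,

$$-\Psi_0(T_0x_k)/b=y_k+b-\omega w_k-2w_k^2=y_k+b+o(\kappa).$$

Hence $y_n\ge3\kappa/8-o(\kappa)$. It follows that $n\ge K$, that $w_n\ge(1-o(1))\kappa/4$, and that $2\xi_n\le(1+o(1))w_n$.

Set $p=T_0x_n+(w_n,-2w_n^2)$. Substitution shows that $\Psi_0(p)=\Psi_0(T_0x_n)$. Let $T$ be the proximal mapping of $\Psi=\max\{\Psi_0,\Psi_0(p)\}$. Then $p\in F(T)$. Also $Tx_k=T_0x_k$ for $k\le N$, because $\Psi\ge\Psi_0$ with equality at $T_0x_k$. In particular, $T0\ne0$. Finally,

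$$\begin{aligned}\|x_n\|^2-\|p\|^2&=(2+o(1))(2w_n^2+\omega w_n-b)-(1+\omega)w_n\big(2\xi_n+(1+\omega)w_n\big)\\&\ge(2-o(1))w_n^2-(2+o(1))b .\end{aligned}$$

Since $\|p\|\to1$, we conclude that, for sufficiently small $v+1/m_N$,

$$\frac{\|x_n\|^2}{\|p\|^2}-1\ge\frac{v^2}{130}-\frac3{m_N},\qquad\frac{\theta N}{2}\le n\le N.\tag{20}$$

The rescaling used in (9) preserves the class of proximal mappings.

(**i**): Combine (9), (20) and Lemma 3.2. For $2/3<a<1$ we have $1/m_N=o(v_N^2)$. For $a=1$, take $v$ fixed and small.

(**ii**): Now (11) holds with $a=2/3$ and every $R>0$. By Lemma 3.2(i), the lower bound in (20) is at least $(c_1R^{-2}-c_2R)N^{-2/3}$ for infinitely many $N$, where $c_1,c_2>0$ do not depend on $R$. Let $R\downarrow0$.

(**iii**): Lemma 3.2(ii) and (20) give a number $\delta\in(0,1]$, indices $n_j\to\infty$, and proximal mappings $T_j$ of the plane whose orbits from the origin satisfy, after rescaling,

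$$\operatorname{dist}(0,F(T_j))=1,\qquad\|x^j_{n_j}\|^2\ge1+\delta .$$

This proves the first assertion.

Fix $j$ and put $\tau_k=\operatorname{dist}(x_k^j,F(T_j))$. Since $T_j$ is firmly nonexpansive and the orbit is bounded, (8) gives

$$\tau_{k+1}^2\le\tau_k^2-\theta\|x_k^j-T_jx_k^j\|^2+O(\alpha_k),\quad\text{for }k\ge n_0 .$$

By compactness, the residual is bounded away from zero when $\tau_k\ge\varepsilon>0$. For large $k$, therefore, $\tau_k^2$ drops by a fixed amount whenever $\tau_k\ge\varepsilon$, and otherwise rises by at most $O(\alpha_k)$. Thus $\tau_k\to0$, and $\liminf_k\|x_k^j\|\ge1$.

Put $t_j=(\delta/8)^j$. Choosing a subsequence of the mappings inductively, we may assume that

$$\varepsilon_{n_j}\le\frac{\mu\delta t_j}{4},\qquad\|x^i_{n_j}\|^2\ge1-\frac{\delta t_j}{4}\quad\text{for }i<j .$$

Rescale $T_j$ by $\sqrt{t_j}$, and take the Hilbert direct sum. This is the proximal mapping of the sum of the corresponding convex functions, each normalized to have minimum zero. It has a fixed point because $\sum t_j<1$. Its orbit from the origin satisfies

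$$\frac2\mu\Delta_{n_j}=\sum_it_i\big(\|x^i_{n_j}\|^2-1\big)\ge\delta t_j-\frac{\delta t_j}{4}-\sum_{i>j}t_i\ge\frac{\delta t_j}{2}.$$

Hence $\Delta_{n_j}\ge\varepsilon_{n_j}$ for every $j$. □

## 5. Examples

**Example 5.1.** Let $A=I$, $f=0$ and $\beta_n=0$, and suppose that $\operatorname{dist}(0,F(T))=1$. Then (2) is Halpern's iteration $x_{n+1}=(1-\alpha_n)Tx_n$, with $\mu=G=1$ and $\Delta_n=\frac12(\|x_n\|^2-1)$. Theorems 3.1 and 3.5 give the following table. Each entry in the last column is an asymptotic upper bound for every $T$, and is attained along a subsequence by one mapping of the plane.

| $\alpha_n$ | asymptotic residual | sharp asymptotic bound for $\Delta_n$ |
|---|---|---|
| $n^{-1/2}$ | $n^{-1/2}$ | $-\frac12n^{-1/2}$ |
| $n^{-2/3}$ | $n^{-2/3}$ | $-\frac5{18}n^{-2/3}$ |
| $\frac12n^{-2/3}$ | $\frac12n^{-2/3}$ | $\frac{23}{36}n^{-2/3}$ |
| $n^{-3/4}$ | $n^{-3/4}$ | $\frac9{32}n^{-1/2}$ |

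For $\alpha_n=cn^{-2/3}$, the sign changes at $c=(4/9)^{1/3}\approx0.763$.

**Example 5.2.** The lower bounds concern infinite control sequences, as in [12]. They do not apply to controls tuned to a single stopping time. Indeed, fix a large $N$, and take $\beta_n=\beta$ and $\alpha_n=\alpha=2\log N/(\mu N)$ for $n\le N$. Then $\|d_N\|\le(1-\mu\alpha)^{N-1}\|d_1\|=O(N^{-2})$. By (4) and (5),

$$\|x_N-Tx_N\|=O\Big(\frac{\log N}{N}\Big),\qquad\Delta_N\le O\Big(\frac{\log^2N}{N^2}\Big),$$

uniformly over $\mathcal P$. By Corollary 3.6(i), no single pair of control sequences satisfying (C1) and (C2) achieves these bounds for all $N$.
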